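\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corol}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On Dini solutions for nonautonomous discounted control problems
with infinite horizon: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonautonomous optimal control problems with infinite horizon and
compact control set. The data are continuous and, uniformly in time and
control, Lipschitz and of linear growth in the state. When the discount rate
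exceeds the Lipschitz constant, we give a short, self-contained proof of the
theorem of Baumeister, Leit\~ao and Silva that the value function is a Dini
solution of the Hamilton-Jacobi-Bellman (HJB) equation. Both HJB inequalities
come from evaluating the Bellman operator on an affine function, and the
convexity and invariance assumptions of the original theorem are not needed.
The same computation, together with one sup-convolution, shows that Dini and
viscosity semi-solutions coincide. If, in addition, the set reachable from
each initial point is bounded, the minimax property and uniqueness follow.
\end{abstract}

%------------------------------------------------------------------------------
\section{Introduction} \label{sec:intro}

\subsubsection*{The optimal control problem}

Let $Q:=[0,\infty)\times\R^n$. To each initial point $X=(s,z)\in Q$ we attach
the problem
$$
\left\{\begin{array}{l}
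\text{Minimize }\ J(u;X):=\displaystyle\int_s^\infty
   e^{-\delta t}\,l(t,x(t),u(t))\,dt\\[2ex]
\text{over the measurable controls } u:[s,\infty)\to\Omega,\text{ where}\\[1ex]
x(t)=z+\displaystyle\int_s^t f(r,x(r),u(r))\,dr,\quad t\ge s .
\end{array}\right.
$$
The data are a discount rate $\delta>0$, a nonempty set $\Omega\subset\R^m$,
and functions $f:Q\times\Omega\to\R^n$ and $l:Q\times\Omega\to\R$. The value
function is $V(X):=\inf_u J(u;X)$. The associated HJB equation reads
\begin{equation} \label{eq:hjb}
\partial_t v+\cH(t,x,\partial_x v)=0 ,
\end{equation}
where
$$
H(t,x,\xi,u):=\ip{\xi}{f(t,x,u)}+e^{-\delta t}l(t,x,u),\qquad
\cH(t,x,\xi):=\inf_{u\in\Omega}H(t,x,\xi,u).
$$

\subsubsection*{Discussion of the contribution and of earlier work}

Baumeister, Leit\~ao and Silva (2007, Theorem 12) proved that $V$ is a Dini
solution of \eqref{eq:hjb}, a notion which includes decay as $t\to\infty$.
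They assume that $\Omega$ is compact, that the data are continuous, Lipschitz
in the state and of linear growth, and that $\delta$ exceeds the Lipschitz
constant. They also assume convexity of the extended velocity sets and the
existence of bounded invariant sets. We prove their theorem without these
last two assumptions (Theorem~\ref{th:main}). We then recover their
equivalence of Dini and viscosity semi-solutions and, when the reachable sets
are bounded, their minimax characterization of $V$.

The original proof depends on an existence theorem for optimal processes, on
the weak and strong invariance theorems, and on the approximation of Dini
gradients by proximal gradients (see Clarke, Ledyaev, Stern and Wolenski
1998). None of these is used here. Later work on the nonautonomous problem
treats state constraints and data measurable in time, again under convexity
assumptions (Basco and Frankowska 2019, Misztela and Plaskacz 2026).

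The shortest earlier route to the theorem that we know of passes through
viscosity solutions. One first deduces the viscosity inequalities for $t>0$
from Bellman's principle (Lions 1982; Bardi and Capuzzo-Dolcetta 1997,
Chapter III). One then realizes Dini gradients as gradients of $C^1$ test
functions, and finally extends the inequalities to $t=0$. Closest to our
argument is the version of the first step in Fleming and Soner (2006,
Chapter II), based on the monotone semigroup of Bellman and Nisio and on its
generator. We borrow that point of view, but need the generator on affine
functions only, because a Dini gradient can be inserted directly into
Bellman's identity. The second and third steps then disappear, and one
computation gives both inequalities at every point of $Q$.

For uniqueness we prove the sub- and super-optimality principles, which are
due to Lions and Souganidis (1985). The idea of deriving them by sup- and
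inf-convolution appears in \'Swi\k{e}ch (1996). The combination of an
inf-convolution with small time steps also appears in Clarke, Ledyaev, Sontag
and Subbotin (1997). In the form given below, the convolution reduces both
principles to the same affine computation. No further smoothing, feedback
construction or comparison theorem is required. Thus the tools are classical,
and what we contribute is a shorter path through them. Beyond calculus and
compactness, we use only Gronwall's lemma and the unique solvability of
Lipschitz differential equations.

\subsubsection*{Outline}

Section~\ref{sec:value} contains the estimates for $V$. The main theorem is
proved in Section~\ref{sec:dini}. The two remaining sections are not needed
for it: Section~\ref{sec:visc} treats viscosity solutions, and
Section~\ref{sec:minimax} treats the minimax property, uniqueness and
verification.

%------------------------------------------------------------------------------
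\section{Regularity and decay of the value function} \label{sec:value}

The following assumptions are in force throughout. In them $K_1,K_2>0$ are
constants, and $t\ge0$, $x,y\in\R^n$, $u\in\Omega$ are arbitrary.
\begin{itemize}
\item[\it H1)] $|f(t,x,u)-f(t,y,u)|+|l(t,x,u)-l(t,y,u)|\le K_1|x-y|$;
\item[\it H2)] $|f(t,x,u)|+|l(t,x,u)|\le K_2(1+|x|)$;
\item[\it H3)] $f$ and $l$ are continuous, and $\Omega$ is compact.
\end{itemize}
Two further assumptions are used only where stated:
\begin{itemize}
\item[\it H4)] $K_1<\delta$;
\item[\it H5)] for each $X\in Q$, all trajectories starting at $X$ remain in
one bounded subset of $\R^n$, which may depend on $X$.
\end{itemize}

By {\it H2)} at $x=0$ and {\it H1)}, we have $|f|+|l|\le K_2+K_1|x|$. Along a
trajectory starting at $X=(s,z)$, the function $g(t)=K_2+K_1|x(t)|$ therefore
satisfies $g'\le K_1g$ a.e., and Gronwall's lemma gives
\begin{equation} \label{eq:growth}
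(|f|+|l|)(t,x(t),u(t))\le (K_2+K_1|z|)\,e^{K_1(t-s)} .
\end{equation}
We denote the point reached after time $h\ge0$, and the cost paid on the way,
by
$$
X_u(h):=(s+h,x(s+h)),\qquad
c_u(h):=\int_s^{s+h}e^{-\delta t}l(t,x(t),u(t))\,dt .
$$
By \eqref{eq:growth}, when $X$ and $h$ range over bounded sets there is a
constant $C$ with
\begin{equation} \label{eq:step}
|X_u(h)-X|+|c_u(h)|\le Ch\qquad\text{for all controls } u .
\end{equation}

\begin{defin}
The {\em Bellman operators} $S_h$, $h\ge0$, act on locally bounded functions
by
$$ S_h\Phi(X):=\inf_u\big\{c_u(h)+\Phi(X_u(h))\big\} . $$
\end{defin}

The parts of a control before and after time $s+h$ can be chosen
independently. Minimizing over the later part first, we get
\begin{equation} \label{eq:semigroup}
S_{h+k}=S_hS_k .
\end{equation}
From now on $\sigma\in\{+1,-1\}$ denotes a sign. An infimum preserves order
and commutes with the addition of a constant $\kappa$. Hence, for either sign,
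\begin{equation} \label{eq:monotone}
\sigma(\Phi-\Psi)(X_u(h))\le\kappa\ \text{ for all } u
\quad\Longrightarrow\quad \sigma(S_h\Phi-S_h\Psi)(X)\le\kappa .
\end{equation}

\begin{lemma} \label{lem:value}
Assume H1),\dots,H4). Then every cost $J(u;X)$ converges absolutely, and
\begin{equation} \label{eq:decay}
|V(s,z)|\le \frac{K_2+K_1|z|}{\delta-K_1}\,e^{-\delta s} .
\end{equation}
Moreover, $S_hV=V$ for all $h\ge0$, and $V$ is locally Lipschitz on $Q$.
\end{lemma}

\begin{proof}
Multiplying \eqref{eq:growth} by $e^{-\delta t}$ and integrating gives the
convergence and \eqref{eq:decay}. In the identity
$J(u;X)=c_u(h)+J(u;X_u(h))$, minimize first over the part of $u$ after $s+h$
and then over the rest. This gives $V=S_hV$.

Two trajectories with the same control, starting at $(s,z)$ and $(s,z')$,
differ at time $t$ by at most $e^{K_1(t-s)}|z-z'|$. Integrating as before, we
obtain
$$ |V(s,z)-V(s,z')|\le\Lambda|z-z'|,\qquad \Lambda:=K_1/(\delta-K_1). $$
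Finally, $V=S_hV$ and \eqref{eq:step} give, for bounded $(s,z)$ and $h$,
\[
|V(s,z)-V(s+h,z)|\le\sup_u\big|c_u(h)+V(X_u(h))-V(s+h,z)\big|
\le(1+\Lambda)Ch . \qedhere
\]
\end{proof}

\begin{rem}
In the notation of Baumeister, Leit\~ao and Silva (2007), our
{\it H1)--H3)} are A1)--A3) and A5), while {\it H4)} is the first part of
\~A6). They minimize over $L^1_{loc}$ controls of finite cost. Since $\Omega$
is compact, Lemma~\ref{lem:value} shows that under \~A6) these are all the
measurable controls. So their value function is ours, and the second part of
\~A6) implies {\it H5)}. Their convexity assumption A4) is never used here.
\end{rem}

%------------------------------------------------------------------------------
\section{The value function as a Dini solution} \label{sec:dini}

For $X=(s,z)\in Q$ and $p=(\alpha,\xi)\in\R\times\R^n$, put
$$ F(X,p):=\alpha+\cH(s,z,\xi). $$
We recall the definitions of Baumeister, Leit\~ao and Silva (2007,
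Section 3), written for both signs at once.

\begin{defin} \label{def:dini}
Let $\Phi:Q\to\R$. The set $\partial^\sigma\Phi(s,z)$ consists of the vectors
$(\alpha,\xi)$ such that
\begin{equation} \label{eq:gradient}
\limsup_{h\downarrow0,\ w'\to w}\ \sigma\Big(
\frac{\Phi(s+ha,z+hw')-\Phi(s,z)}{h}-\alpha a-\ip{\xi}{w}\Big)\le0
\end{equation}
for all $(a,w)\in\R\times\R^n$, with $a\ge0$ if $s=0$. It is the {\em Dini
super-gradient} for $\sigma=+1$ and the {\em Dini sub-gradient} for
$\sigma=-1$. Consider the conditions
\begin{gather}
\sigma F(X,p)\ge0\quad\text{for all } X\in Q,\ p\in\partial^\sigma\Phi(X),
\label{eq:dini}\\
\Phi(t,\cdot)\to0\ \text{ as } t\to\infty,\ \text{ uniformly on compact sets}.
\label{eq:infinity}
\end{gather}
A continuous function satisfying both is a {\em Dini sub-solution} if
$\sigma=+1$, and a {\em Dini super-solution} if $\sigma=-1$. A {\em Dini
solution} is a function which is both a sub-solution and a super-solution.
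\end{defin}

Everything that follows rests on one computation.

\begin{lemma} \label{lem:affine}
Assume H1),\dots,H3), and let $A(Y)=b+\ip{p}{Y-X}$ with $b\in\R$. Then
$$ S_hA(X)=b+hF(X,p)+o(h)\qquad\text{as } h\downarrow0, $$
uniformly for $(X,p)$ in bounded sets and for all $b$.
\end{lemma}

\begin{proof}
By \eqref{eq:step} and the uniform continuity of $H$ on compact sets,
\begin{align*}
c_u(h)+A(X_u(h))&=b+\alpha h+\int_s^{s+h}H(t,x(t),\xi,u(t))\,dt\\
&=b+\alpha h+\int_s^{s+h}H(s,z,\xi,u(t))\,dt+o(h),
\end{align*}
uniformly in $u$ and in bounded $(X,p)$. The last integral is at least
$h\cH(s,z,\xi)$, with equality for a suitable constant control.
\end{proof}

\begin{prop} \label{prop:dini}
Assume H1),\dots,H3). If $\Phi:Q\to\R$ is continuous and
$\sigma(S_h\Phi-\Phi)\ge0$ on $Q$ for all $h>0$, then \eqref{eq:dini} holds.
\end{prop}

\begin{proof}
Let $X=(s,z)$, $p\in\partial^\sigma\Phi(X)$ and
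$A(Y):=\Phi(X)+\ip{p}{Y-X}$. Fix $\eta>0$. For all small $h$ we have
$$ \sigma(\Phi-A)(X_u(h))\le\eta h\qquad\text{for every control } u . $$
Otherwise this would fail at points $(s+h_k,z+h_kw_k)$ with $h_k\downarrow0$.
The $w_k$ are bounded by \eqref{eq:step}, and for a cluster point $w$ the
direction $(1,w)$ would violate \eqref{eq:gradient}. Now \eqref{eq:monotone}
and Lemma~\ref{lem:affine} give
$$
0\le\sigma(S_h\Phi-\Phi)(X)\le\sigma\big(S_hA(X)-\Phi(X)\big)+\eta h
= h\,\sigma F(X,p)+\eta h+o(h).
$$
Divide by $h$, and let first $h$ and then $\eta$ tend to zero.
\end{proof}

The main theorem is now immediate.

\begin{theorem} \label{th:main}
Under H1),\dots,H4), the value function is a locally Lipschitz Dini solution
of the HJB equation.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:value}, $V$ is locally Lipschitz and satisfies
\eqref{eq:infinity}. Since $S_hV=V$, Proposition~\ref{prop:dini} applies with
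both signs.
\end{proof}

%------------------------------------------------------------------------------
\section{Viscosity solutions and optimality principles} \label{sec:visc}

In this section we prove the converse of Proposition~\ref{prop:dini}. It is
no harder to start from the viscosity inequalities.

\begin{defin}
A continuous function $\Phi:Q\to\R$ satisfies the {\em viscosity inequality
of sign $\sigma$} if $\sigma F(Y,\nabla\phi(Y))\ge0$ whenever $\phi$ is of
class $C^1$ and $\sigma(\Phi-\phi)$ has a local maximum at
$Y\in(0,\infty)\times\R^n$. If \eqref{eq:infinity} holds as well, $\Phi$ is a
{\em viscosity sub-solution} ($\sigma=+1$) or {\em super-solution}
($\sigma=-1$). A {\em viscosity solution} is a function which is both.
\end{defin}

\begin{theorem} \label{th:equiv}
Assume H1),\dots,H3). For a continuous $\Phi:Q\to\R$ and a sign $\sigma$, the
following are equivalent:
\begin{itemize}
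\item[(a)] $\sigma(S_h\Phi-\Phi)\ge0$ on $Q$ for all $h>0$;
\item[(b)] $\Phi$ satisfies the Dini inequality \eqref{eq:dini};
\item[(c)] $\Phi$ satisfies the viscosity inequality of sign $\sigma$.
\end{itemize}
In particular, Dini and viscosity sub-solutions coincide, and so do Dini and
viscosity super-solutions.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:dini} says that (a) implies (b). At a local maximum $Y$
of $\sigma(\Phi-\phi)$ we have $\nabla\phi(Y)\in\partial^\sigma\Phi(Y)$, so
(b) implies (c). Now assume (c). We shall replace $\Phi$ by a nearby function
$\Psi$ which can be compared with an affine function at every point of a
given cylinder.

Fix $T,\eps>0$ and $X^0=(s,z)$, for the moment with $s>0$. By \eqref{eq:step},
some cylinder $B=[s,s+T]\times\{|x|\le R\}$ contains all the points
$X^0_u(h)$ with $0\le h\le T$. The functions $\Phi$ and $\cH$ are continuous.
So we can choose $0<\rho<\min\{\eps,s/2\}$, and then $0<\beta\le\rho$, such
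that for all $(t,x)\in B$
\begin{align}
|\Phi(t+\theta,x+\zeta)-\Phi(t,x)|&\le\eps
 &&\text{if } |\theta|\le2\rho,\ |\zeta|\le2\rho, \label{eq:rho}\\
|\cH(t+\theta,x,\xi)-\cH(t,x,\xi)|&\le\eps
 &&\text{if } |\theta|\le\beta,\ |\xi|\le2\eps/\rho. \label{eq:beta}
\end{align}
For $Z=(\theta,\zeta)$ put $\|Z\|^2:=\theta^2/\beta^2+|\zeta|^2/\rho^2$ and
$q(Z):=\eps\|Z\|^2$. Define $\Psi$ on $[s,\infty)\times\R^n$ by the
sup-convolution
\begin{equation} \label{eq:conv}
\sigma\Psi(X):=\max_{\|Z\|\le2}\big\{\sigma\Phi(X+Z)-q(Z)\big\}.
\end{equation}

Let $X\in B$ and let $Z=(\theta,\zeta)$ be a maximizer. Comparison with $Z=0$
and \eqref{eq:rho} give
$$ 0\le\sigma(\Psi-\Phi)(X)\le\eps-q(Z). $$
Thus $|\Psi-\Phi|\le\eps$ on $B$, and $\|Z\|\le1$. The maximum is therefore
interior, and (c) applies at $X+Z$ with $\phi=\sigma q(\cdot-X)$. It gives
$\sigma F(X+Z,p)\ge0$ for $p=(\alpha,\xi):=\sigma\nabla q(Z)$. Here
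$|\theta|\le\beta$, $|\zeta|\le\rho$, $|\alpha|\le2\eps/\beta$ and
$|\xi|\le2\eps/\rho$. By {\it H1)} and \eqref{eq:beta},
\begin{equation} \label{eq:almost}
\sigma F(X,p)\ge-K_1(1+|\xi|)|\zeta|-\eps\ge-(3K_1+1)\eps .
\end{equation}

If $\|D\|\le1$, then $Z-D$ is a competitor in \eqref{eq:conv} at the point
$X+D$. Expanding the quadratic form $q$, we find
$$
\sigma\Psi(X+D)\ge\sigma\Phi(X+Z)-q(Z-D)
=\sigma\big(\Psi(X)+\ip{p}{D}\big)-q(D).
$$
Take $D=X_u(h)-X$. By \eqref{eq:step}, $q(D)=O(h^2)$ uniformly in $u$ and
$X\in B$. Hence \eqref{eq:monotone}, Lemma~\ref{lem:affine} and
\eqref{eq:almost} provide an $h_0>0$ such that, with $M:=3K_1+2$,
\begin{equation} \label{eq:onestep}
\sigma(S_h\Psi-\Psi)\ge-M\eps h\quad\text{on } B,\qquad 0<h\le h_0 .
\end{equation}

Choose an integer $N$ with $h:=T/N\le h_0$, and apply $S_{jh}$ to
\eqref{eq:onestep}. By \eqref{eq:semigroup} and \eqref{eq:monotone},
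$$
\sigma\big(S_{(j+1)h}\Psi-S_{jh}\Psi\big)(X^0)\ge-M\eps h,
\qquad j=0,\dots,N-1 .
$$
Summing over $j$ and using $|\Psi-\Phi|\le\eps$ on $B$, we arrive at
$$ \sigma(S_T\Phi-\Phi)(X^0)\ge-(MT+2)\eps . $$
Since $\eps$ and $T$ are arbitrary, (a) holds at all points with $s>0$.

Finally, let $s=0$ and $0<h<T$. We have just shown that
$\sigma(S_{T-h}\Phi-\Phi)\ge0$ at time $h$. Applying $S_h$ gives
$\sigma(S_T\Phi-S_h\Phi)(X^0)\ge0$. By \eqref{eq:step} and continuity,
$S_h\Phi(X^0)\to\Phi(X^0)$ as $h\downarrow0$, which completes the proof
of (a).
\end{proof}

%------------------------------------------------------------------------------
\section{Minimax property and verification} \label{sec:minimax}

Theorem~\ref{th:main} came from letting $h\downarrow0$ in $S_h$. Uniqueness
comes from letting $h\to\infty$.

\begin{prop} \label{prop:minimax}
Assume H1),\dots,H3) and H5). Then $\Phi\le V$ for every Dini sub-solution
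$\Phi$, and $\Phi\ge V$ for every Dini super-solution $\Phi$.
\end{prop}

\begin{proof}
Fix $X\in Q$. By {\it H5)} and {\it H2)}, $l$ is uniformly bounded along the
processes starting at $X$. So the costs converge, and $c_u(h)\to J(u;X)$
uniformly in $u$ as $h\to\infty$. By {\it H5)} and \eqref{eq:infinity},
$\Phi(X_u(h))\to0$ uniformly in $u$ as well. Hence $S_h\Phi(X)\to V(X)$, and
Theorem~\ref{th:equiv}(a) gives $\sigma(V-\Phi)(X)\ge0$.
\end{proof}

\begin{corol} \label{cor:unique}
Under H1),\dots,H5), the value function is the largest sub-solution, the
smallest super-solution and the only solution of the HJB equation, in the
Dini sense and in the viscosity sense. A control $u$ is optimal for the
initial point $X$ if and only if $J(u;X)=\Phi(X)$ for some Dini sub-solution
$\Phi$.
\end{corol}

\begin{proof}
The first assertion combines Theorems~\ref{th:main} and~\ref{th:equiv} with
Proposition~\ref{prop:minimax}. If $u$ is optimal, take $\Phi=V$. Conversely,
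$J(u;X)=\Phi(X)\le V(X)$ forces $u$ to be optimal.
\end{proof}

\begin{rem}
Assumption {\it H5)} is unnecessary in Theorem~\ref{th:main}, but it cannot
be omitted from Corollary~\ref{cor:unique}. Take $n=1$, $f(t,x,u)=x$, $l=0$
and $\delta=2$. Then {\it H1)--H4)} hold with $K_1=K_2=1$, and both $V=0$ and
$\Phi(t,x)=xe^{-t}$ are Dini solutions.
\end{rem}

%------------------------------------------------------------------------------
\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}

\item Bardi, M. and Capuzzo-Dolcetta, I. (1997). {\em Optimal Control and
Viscosity Solutions of Hamilton-Jacobi-Bellman Equations}, Birkh\"auser,
Boston.

\item Basco, V. and Frankowska, H. (2019). Hamilton-Jacobi-Bellman equations
with time-measurable data and infinite horizon, {\em NoDEA Nonlinear
Differential Equations Appl.} {\bf 26}, Article 7.

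\item Baumeister, J., Leit\~ao, A. and Silva, G.N. (2007). On the value
function for nonautonomous optimal control problems with infinite horizon,
{\em Systems Control Lett.} {\bf 56}, 188--196. Results are numbered here as
in arXiv:2101.10863.

\item Clarke, F.H., Ledyaev, Yu.S., Sontag, E.D. and Subbotin, A.I. (1997).
Asymptotic controllability implies feedback stabilization, {\em IEEE Trans.
Automat. Control} {\bf 42}, 1394--1407.

\item Clarke, F.H., Ledyaev, Yu.S., Stern, R.J. and Wolenski, P.R. (1998).
{\em Nonsmooth Analysis and Control Theory}, Springer, New York.

\item Fleming, W.H. and Soner, H.M. (2006). {\em Controlled Markov Processes
and Viscosity Solutions}, 2nd edn, Springer, New York.

\item Lions, P.-L. (1982). {\em Generalized Solutions of Hamilton-Jacobi
Equations}, Pitman, Boston.

\item Lions, P.-L. and Souganidis, P.E. (1985). Differential games, optimal
control and directional derivatives of viscosity solutions of Bellman's and
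Isaacs' equations, {\em SIAM J. Control Optim.} {\bf 23}, 566--583.

\item Misztela, A. and Plaskacz, S. (2026). Stable representations of
Hamilton-Jacobi-Bellman equations with infinite horizon, arXiv:2602.14156.

\item \'Swi\k{e}ch, A. (1996). Sub- and superoptimality principles of dynamic
programming revisited, {\em Nonlinear Anal.} {\bf 26}, 1429--1436.

\end{list}

\end{document}
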